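# The Cost of Unknown Noise in Robust Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust linkage algorithm of Balcan, Liang and Gupta produces a hierarchy containing an accurate version of every clustering with the good neighborhood property and large enough clusters. It must be told the noise level, and its authors ask whether a wrapper can remove this tuning. We show that no wrapper can do so and keep the guarantee, and we determine how many candidate hierarchies are needed instead. For $n$ points in Euclidean space of any fixed dimension and any small constant error, the answer is $\Theta(\log\log n)$. The lower bound holds on the real line, and the upper bound is achieved in polynomial time. If each target only has to be recovered with constant probability, a constant number of random hierarchies suffices. Both upper bounds fail in metrics of bounded doubling dimension, where $\Theta(\log n)$ hierarchies are needed even with randomization and even for error $0.99$.

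## 1 Introduction

Hierarchical clustering is popular in part because it postpones a decision. The user does not have to choose a granularity in advance, since one tree offers many clusterings as its prunings. Balcan, Blum and Vempala (2008) made this into a criterion for correctness: an algorithm succeeds under a property of the data if every clustering with that property is close to a pruning of its output.

Balcan, Liang and Gupta (2014) met this criterion under a broad model of noise. Their $(\alpha,\nu)$-good neighborhood property allows $\nu n$ arbitrary points, and lets each remaining point have $\alpha n$ wrong near neighbors. If all clusters have more than $6(\alpha+\nu)n$ points, their algorithm has error at most $\nu$. However, it takes $\alpha+\nu$ as input. Their paper ends by asking, as an experimental question, for a wrapper that makes this input unnecessary.

Fourteen points on a line show that there is an obstacle:
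$$\pm1,\quad \pm4,\ \pm4.1,\quad \pm4.4,\ \pm4.5,\quad \pm4.8,\ \pm4.9 .$$
The clustering into seven consecutive pairs satisfies the hypothesis with $\alpha=\nu=0$. The clustering by sign satisfies it with $\alpha n=1$ and $\nu=0$. No tree has both as prunings, because the pair $\{-1,1\}$ crosses the set of positive points.

One might hope to get around this by accepting a small extra error, or by returning a few trees. In this paper we determine how many trees that takes.

### 1.1 Our Results

Call a clustering *admissible* if it satisfies the hypothesis above for some $\alpha$ and $\nu$. Call a list of hierarchies an *$\epsilon$-cover* if every admissible clustering has error at most $\max(\nu,\epsilon)$ in one of them. Trying a geometric sequence of noise levels gives a cover of size $O(\log n)$. For a fixed, sufficiently small $\epsilon>0$, we obtain the following worst-case list sizes.

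| Data | $\epsilon$-cover | Random list, each target served with probability $2/3$ | $0$-cover |
|---|---|---|---|
| $\mathbb R^d$, fixed $d\ge1$ | $\Theta(\log\log n)$ | $O(1)$, but more than one | $\Theta(\log n)$ |
| Doubling metrics, or arbitrary similarities | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

The main result is the entry $\Theta(\log\log n)$. Its lower bound (Theorem 1) comes from a Cantor set, on which every cover gives rise to an ordered cover-free family of sets. Error $1/70$ already requires $\log_2\log_2 n-O(1)$ hierarchies. For smaller fixed $\epsilon$, the coefficient of $\log\log n$ is $\Omega(\epsilon^{-2}/\log(1/\epsilon))$.

The upper bound (Theorem 2) rests on a geometric lemma. In $\mathbb R^d$, only a bounded number of noise levels can have cluster boundaries that cut a constant fraction of the groups of a given smaller size. Its proof uses perpendicular bisectors. Theorem 3, on doubling metrics, shows that packing arguments alone cannot give the upper bound.

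The lower bounds do not depend on running time, use no bad points, and persist when the constant $6$ is replaced by any larger constant.

### 1.2 Related Work

The closest work is that of Balcan, Liang and Gupta (2014), who treat known noise and study sensitivity to the parameter experimentally. Without noise, the strictly separated sets form a single hierarchy (Bryant and Berry, 2001; Balcan, Blum and Vempala, 2008). Dreveton et al. (2025) characterize the linkage rules that recover it.

Balcan, Blum and Vempala also study lists of flat clusterings. Balcan et al. (2013) count overlapping communities defined by rankings. Kushagra, Samadi and Ben-David (2016) prove impossibility results for a different model of background noise. We know of no earlier lower bound on the size of a cover, and of no upper bound better than the one from trying geometrically spaced noise levels.

Our question resembles that of tree covers, in which a few trees approximate all distances (Bartal, Fandina and Neiman, 2022; Chen, Tan and Xu, 2026). There, a constant number of trees suffices in both Euclidean and doubling spaces. Here, one tree must serve a whole clustering, whose clusters may live at many scales.

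We use several known tools:

- Lemma 1 varies the shared-neighbor test of Balcan, Liang and Gupta.
- The grids of Lemma 4 come from Chan (1998) and Chan, Har-Peled and Jones (2020).
- Lemma 5 adapts the cone argument of Stone (1977).
- The counting in Theorem 1(2) adapts the proofs by Ruszinkó (1994) and Füredi (1996) of the bound of D'yachkov and Rykov (1982) for cover-free families.
- Forming sets from a code, as in Algorithm 1, goes back to Kautz and Singleton (1964).

### 1.3 Structure of the Paper

Section 2 gives the definitions and the logarithmic upper bound. Section 3 proves the lower bound on the line, and Section 4 the matching Euclidean upper bound. Section 5 treats doubling metrics, and Section 6 lists open questions.

## 2 Definitions and Setup

Let $S$ be a set of $n$ points with a symmetric similarity function. For metric data the points are distinct, and closer means more similar. Each $x\in S$ ranks $S$ by similarity, with $x$ itself first and ties broken once and for all. We write $N_t(x)$ for the first $t$ points of this ranking.

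A *hierarchy* is a laminar family of subsets of $S$, called nodes: any two nodes are nested or disjoint. We always regard $S$, the singletons and the empty set as nodes. The error of a hierarchy $T$ on a clustering $\mathcal C$ is
$$\operatorname{err}(T,\mathcal C)=\min\ \frac1n\sum_{C\in\mathcal C}|C\setminus V_C|,$$
where the minimum is over pairwise disjoint nodes $V_C$ of $T$. This is the classification error of the best pruning, with surplus nodes of the pruning counted as errors. We call the points of $C\setminus V_C$ *misplaced*.

### 2.1 Properties of the Similarity Function

**Property 1** (Balcan, Liang and Gupta, 2014). A clustering $\mathcal C$ has the *$(\alpha,\nu)$-good neighborhood* property if there is a set $B$ of at most $\nu n$ *bad* points such that the following holds for every cluster $C$. Each point of $G=C\setminus B$ has at most $\alpha n$ points outside $G$ among its $|G|$ nearest neighbors in $S\setminus B$.

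We may take $\alpha n$ and $\nu n$ to be integers. We call $e=(\alpha+\nu)n$ the *noise*. Throughout, $G$ and $G'$ denote the good parts of clusters $C$ and $C'$.

A clustering, together with $\alpha$, $\nu$ and $B$, is *$K$-admissible* if it has Property 1 and every cluster has more than $Ke$ points. *Admissible* means $6$-admissible, and covers are defined as in Section 1.1.

**Fact 1** (Balcan, Liang and Gupta, 2014). *If $x\in G$ and $t\le|C|$, then $|N_t(x)\setminus G|\le e$. In particular, $|G\setminus N_{|C|}(x)|\le e$.*

*Proof.* The set $N_t(x)\setminus B$ is an initial segment of the ranking of $S\setminus B$. If it has at most $|G|$ points, then at most $\alpha n$ of them are outside $G$. Otherwise it contains at least $|G|-\alpha n\ge t-e$ points of $G$. ∎

### 2.2 Logarithmically Many Hierarchies Always Suffice

To round the noise upward we need a little slack in the constant $6$. The next lemma provides it.

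**Lemma 1.** *Given an integer $E\ge0$, one can compute in polynomial time a hierarchy with the following property. For every clustering with noise at most $E$ whose clusters all have more than $5E$ points, and every cluster $C$ of it, some node $Y_C$ satisfies $Y_C\setminus B=G$.*

*Proof.* For $x\in S$ and $5E<t\le n$, let
$$Y=\{y:|N_t(y)\setminus N_t(x)|\le2E\},\qquad A=\{y:|N_t(y)\setminus Y|\le E\}.$$
Call $A$ a *group of threshold $t$* if $|Y|\le t+E$ and $|Y\setminus A|\le E$. For each $t$, take as nodes the connected components of the hypergraph formed by the groups of threshold at most $t$. These nodes form a hierarchy. We make three observations.

1. If $y,y'$ lie in a group of threshold $t$, then $|N_t(y)\cap N_t(y')|\ge2(t-E)-|Y|\ge t-3E$.
2. Two groups with a common point $z$ share more than $E$ points, because each misses at most $2E$ points of $N_{5E+1}(z)$. So they share a good point.
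3. Let $x\in G$, $y\in G'\ne G$ and $5E<t\le|C|$. By Fact 1, $N_{5E+1}(y)$ has more than $4E$ points in $G'$, and at most $E$ of these are in $N_t(x)$. So $|N_t(y)\setminus N_t(x)|>3E$.

Take $x\in G$ and $t=|C|$. Fact 1 and observation 3 give $G\subseteq Y\subseteq G\cup B$ and $G\subseteq A$. Hence $A$ is a group containing $G$.

By observations 1 and 3, a group of threshold at most $|C|$ that meets $G$ lies in $G\cup B$. By observation 2, every group meeting such a group also meets $G$. So the component containing $G$ at threshold $|C|$ lies in $G\cup B$. ∎

The nodes $Y_C$ of different clusters are disjoint, since neither contains the other.

Define
$$E_0=0,\qquad E_j=\lfloor\tfrac65(E_{j-1}+1)\rfloor,\qquad m_j=5E_j .$$
The *levels* are the indices $j$ with $m_j<n$. Since $E_j>\frac65E_{j-1}$, there are $O(\log n)$ levels, and
$$\sum_{i\le j}m_i\le6m_j. \tag{1}$$

Let $T_j$ be the hierarchy of Lemma 1 for $E=E_j$. The *level* of an admissible clustering is the least $j$ with $e\le E_j$. Its clusters have more than $6e\ge m_j$ points, so $T_j$ has error at most $\nu$ on it. Thus the hierarchies $T_j$ form a $0$-cover of size $O(\log n)$, for every similarity function.

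## 3 Tuning Cannot Be Eliminated on the Line

**Theorem 1.** *Fix $K\ge6$, and let $D$ be the least odd integer greater than $K$. For all large $n$ there is a set of $n$ points on the line with the following property. Suppose that $q$ hierarchies are given, and that every $K$-admissible clustering with $\nu=0$ has error at most $\epsilon$ in one of them.*

1. *If $\epsilon\le1/(10D)$, then $q\ge\log_2\log_2n-O_K(1)$.*
2. *If $0<\epsilon\le1/(10D)$ and $n$ is large in terms of $\epsilon$, then $q=\Omega_K\!\left(\dfrac{\log\log n}{\epsilon^2\log(1/\epsilon)}\right)$.*
3. *If $\epsilon=0$, then $q=\Omega_K(\log n)$.*

### 3.1 Intuition and Construction

We repeat the fourteen-point example at $\Theta(\log n)$ scales. At each scale, a hierarchy must choose between the noisy clusters and the noiseless clusters that they cut.

A target may use noisy clusters of scale $i$ in one part of the data, and noiseless clusters of any larger scale $j$ elsewhere. So for all $i<j$, some hierarchy must make the noisy choice at $i$ and the noiseless choice at $j$. Distinguishing all the scales in this way takes $\Omega(\log\log n)$ hierarchies.

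Write $D=2k+1$. We define sets $X_j\subseteq[-1,-\frac12]\cup[\frac12,1]$ that are symmetric about $0$, starting from $X_0=\{-1,1\}$:
$$Y_j=\bigcup_{t=1}^k\Big(4+\frac{2t-1}{4k}+\frac{X_{j-1}}{10k}\Big),\qquad \Gamma_j=(-Y_j)\cup X_{j-1}\cup Y_j,$$
$$X_j=\Big(\frac{\Gamma_j}{20}-\frac34\Big)\cup\Big(\frac{\Gamma_j}{20}+\frac34\Big).$$
Then $Y_j\subseteq[4,4.5]$, and $X_j$ has $n_j=2(2D)^j$ points.

Let $L$ be the largest integer with $n_L\le\sqrt n$, and let $N=\lfloor n/n_L\rfloor-1$. The data set consists of $N$ *regions* $X_L+5,\ X_L+10,\dots,X_L+5N$, together with a *remainder* of between $n_L$ and $2n_L$ points in $[-1,1]$.

Call the copies of $X_j$ in this recursion *$j$-blocks*, and the copies of $\Gamma_j$ *$j$-gadgets*. A $j$-gadget consists of $D$ of the $(j-1)$-blocks. Its center of symmetry divides it into two *halves* and bisects its middle block. The diameter of every block, of every gadget and of the remainder is smaller than its distance to the rest of the data.

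### 3.2 Proof of the Lower Bound

**Fact 2.** *Let $H$ be a half of a $j$-gadget, so that $|H|=Dn_{j-1}/2$. Every $x\in H$ satisfies $|N_{|H|}(x)\setminus H|\le n_{j-1}/2$.*

*Proof.* We may work in $\Gamma_j$ and assume $x>0$. If $x\in Y_j$, then $x$ ranks all positive points before all negative ones. If $x\in X_{j-1}$, then $x$ is within distance $4$ of all of $X_{j-1}\cup Y_j$, and at distance at least $4.5$ from $-Y_j$. Its only wrong neighbors are therefore the negative points of $X_{j-1}$. ∎

Fix a hierarchy $T$, a region $R$ and $1\le j\le L$. Let $h(T,R,j)$ be the least fraction of $R$ that is misplaced when disjoint nodes of $T$ are assigned to the halves of the $j$-gadgets in $R$. Define $w(T,R,j)$ in the same way for the $(j-1)$-blocks in $R$.

**Lemma 2.** $h(T,R,j)+w(T,R,j)\ge1/(2D)$.

*Proof.* Otherwise, in some $j$-gadget the two assignments together misplace fewer than $n_{j-1}/2$ points. There are then three points placed correctly by both: points $x^-$ and $x^+$ in the left and right parts of the middle block, and a point $y$ in a block further right.

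The node of the middle block contains $x^-$ and $x^+$ but not $y$. The node of the right half contains $x^+$ and $y$ but not $x^-$. This contradicts laminarity. ∎

In particular, one hierarchy cannot have error at most $1/(10D)$ on both the clustering into halves of $L$-gadgets and the clustering into $(L-1)$-blocks, each completed by the remainder. So a single random hierarchy fails on one of these two with probability at least $1/2$.

Now consider the $q$ hierarchies of Theorem 1. We may assume $q\le L$, since otherwise all three bounds hold. Let $F_j$ be the set of those hierarchies $T$ for which the average of $h(T,R,j)$ over the regions is less than $1/(4D)$.

**Lemma 3.** *Let $1\le r\le L$ and $\epsilon\le\frac1{5D(r+1)}$. If $j_1,\dots,j_r>i$ are not necessarily distinct, then $F_i\not\subseteq F_{j_1}\cup\dots\cup F_{j_r}$.*

*Proof.* Form a random clustering as follows. The remainder is one cluster. Each region independently picks one of $r+1$ equally likely options: it is divided into the halves of its $i$-gadgets, or into its $(j_t-1)$-blocks for one $t\in\{1,\dots,r\}$.

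By Fact 2, every outcome has Property 1 with $\alpha n=n_{i-1}/2$ and $\nu=0$. All its clusters have at least $D\alpha n$ points, so it is $K$-admissible.

Suppose that $F_i\subseteq F_{j_1}\cup\dots\cup F_{j_r}$. Then each hierarchy $T$ is outside $F_i$ or inside some $F_{j_t}$. In the first case $h(T,R,i)$ has average at least $1/(4D)$. In the second case $w(T,R,j_t)$ does, by Lemma 2.

Give each region the value $h$ or $w$ that belongs to its chosen option. These values are independent and lie in $[0,1]$, and their average has expectation at least $\mu=1/(4D(r+1))$. By Hoeffding's inequality, the average is below $0.9\mu$ with probability at most $\exp(-N\mu^2/50)$. This is less than $1/L$ for large $n$, because $N\ge\sqrt n-2$ and $r\le L=O(\log n)$.

So for some outcome, all $q$ hierarchies have error at least $0.9\mu(1-2/\sqrt n)>\epsilon$, a contradiction. ∎

*Proof of Theorem 1.* Recall that $L=\Theta_K(\log n)$. For (1), take $r=1$. The sets $F_1,\dots,F_L$ are distinct, so $2^q\ge L$. For (3), take $r=L$. Each $F_i$ with $i<L$ has an element that is in no later set, so $q\ge L-1$.

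For (2), let $r=\lfloor1/(5D\epsilon)\rfloor-1$ and $p=\lfloor r/2\rfloor$. By (1) we may assume $p\ge1$. Scan $F_{L-1},\dots,F_1$ in this order, keeping a set $U$ that starts empty.

If $|F_i\setminus U|>q/p$, add the elements of $F_i$ to $U$. This happens fewer than $p$ times.

Otherwise, divide $F_i\setminus U$ into $p$ parts of size at most $s=\lceil q/p^2\rceil$. Some part is contained in no $F_j$ with $j>i$, or else fewer than $2p$ later sets would cover $F_i$. The parts found in this way for different $i$ are distinct. Therefore
$$L-p\le\sum_{t\le s}\binom qt\le(3p^2)^s .$$
This gives $q\ge p^2\big(\ln(L-p)/\ln(3p^2)-1\big)$, and $p=\Theta_K(1/\epsilon)$. ∎

## 4 A Matching Upper Bound in Euclidean Space

**Theorem 2.** *Fix $d\ge1$ and $0<\epsilon<1$. Every set of $n$ points in $\mathbb R^d$ has an $\epsilon$-cover of size $O(\log\log n)$. There is also a random list of $O(1)$ hierarchies such that each admissible clustering, with probability at least $2/3$, has error at most $\max(\nu,\epsilon)$ in one of them. For rational coordinates, both lists can be produced in polynomial time.*

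Throughout this section $\eta=\epsilon/100$, implied constants depend only on $d$ and $\epsilon$, and levels are positive unless stated otherwise. We write $r_t(x)$ for the distance from $x$ to the last point of $N_t(x)$. We also write $N^j(x)=N_{m_j}(x)$.

### 4.1 Intuition of the Algorithm

We build nested partitions $\mathcal P_M$ of the data, indexed by a size $M$. Level $j$ needs its hierarchy $T_j$ only over an interval $I_j$ of sizes. At the lower end of $I_j$, the cells of the partition nearly respect all clusterings of level $j$. Above $I_j$, clusters are so much larger than the noise that they can be found without knowing it. Levels with disjoint intervals can therefore be stacked in one hierarchy.

The main step is to show that each size lies in only $O(1)$ intervals. When a coarse clustering separates two points of a small cell, the bisector of two of their neighbors passes through the cell. Suppose that a finer level cuts the same cell in nearly the same direction. The finer level then exhibits a substantial amount of nearby data that stays away from the coarse bisector. A packing argument limits how often this can happen, and there are only boundedly many essentially different directions.

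The levels thus fall into $O(1)$ classes, and each class can be stacked. One difficulty remains, the one exploited in Section 3: a target of level $i$ may have clusters whose sizes lie in other intervals $I_j$. We handle it by stacking only subsets of a class, chosen by a code of length $O(\log\log n)$.

### 4.2 Grids and Cells

A *grid* is a rooted tree of half-open cubes whose root contains $S$. Every cube with at least two points of $S$ is divided into $\Delta$ congruent children, and the other cubes are leaves. We write $|Q|$ for the number of data points in a cube $Q$. Cubes are identified with their data points in counts and in comparisons with subsets of $S$. Diameters, distances and intersections with hyperplanes refer to the geometric cubes.

A *frame for $(x,t)$* is a cube that contains $N_t(x)$ and whose children have diameter at most $r_t(x)/100$.

**Lemma 4.** *There is a set $\Omega$ of $O(1)$ grids, with $\Delta=O(1)$, such that for every $x\in S$ and $2\le t\le n$, at least a $1-\eta$ fraction of the grids have a frame for $(x,t)$.*

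*Proof.* Choose an odd integer $p\ge2d/\eta$ and an integer $h\ge\frac2\eta\big(1+\log_2(200p\sqrt d)\big)$. Translate and scale $S$ so that it lies in $(0,1/p)^d$ and has diameter at most $2^{-h}$.

There is one grid for each shift $0\le a<p$ and each offset $0\le o<h$. It uses the dyadic cubes of side $2^{-k}$ with $k>-h$ and $k\equiv o\pmod h$, translated by $(a/p,\dots,a/p)$. One of the largest cubes contains $S$ and serves as the root. Here $\Delta=2^{hd}$.

Let $r=r_t(x)$. At least a $1-\eta/2$ fraction of the offsets use a side length with
$$2pr<2^{-k}\le\frac{2^hr}{100\sqrt d},$$
and any such $k$ is nonnegative. Since $p$ is odd, the walls of the cubes of this side in a given coordinate, taken over all shifts, are distinct and $2^{-k}/p$ apart. The closed ball of radius $r$ about $x$ therefore meets a wall for at most $d\le\eta p/2$ shifts. Every other shift gives a frame. ∎

Fix a grid. A cube is *$M$-heavy* if it has more than $M$ points, and *$M$-light* otherwise. For $1\le M<n$, let $\mathcal P_M$ partition the points according to their smallest $M$-heavy cube. Let $\mathcal P_0$ be the partition into singletons, and let $\mathcal P_M=\{S\}$ for $n\le M\le\infty$. The parts are called *cells*. The following is immediate from the definition.

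**Fact 3.** *The partition $\mathcal P_M$ refines $\mathcal P_{M'}$ whenever $M\le M'$. Every $M$-heavy cube is a union of cells of $\mathcal P_M$. All $M$-light children of a given cube lie in one cell of $\mathcal P_M$.*

A point $x$ is *$j$-regular* if the grid has a frame for $(x,m_j)$. Partition the unit sphere into $\gamma=O(1)$ *direction classes*, each of angular diameter at most $\pi/6$.

**Lemma 5.** *Let $Z$ be a cube.*

1. *If $x\in Z$ is $j$-regular and $|Z|>m_j$, then $N^j(x)\subseteq Z$.*
2. *At most $(\gamma+1)m_j$ of the $j$-regular points $x\notin Z$ have $N^j(x)\cap Z\ne\emptyset$.*
3. *Let $R\subseteq S$. The number of pairs $(x,j)$ such that $x\notin Z$ is $j$-regular and $|N^j(x)\cap Z\cap R|\ge E_j/\Delta$ is $O(|Z\cap R|)$.*

*Proof.* (1) The child of the frame that contains $x$ has all its points in $N^j(x)$. So $Z$ properly contains this child, and hence contains the frame.

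(2) Let $\delta=\operatorname{diam}Z$ and fix $z\in Z$. For each point $x$ being counted, $Z$ meets the frame of $x$ but does not contain $x$. So $Z$ is a proper subcube of that frame, which gives $r_{m_j}(x)\ge100\delta$. Also $r_{m_j}(x)\ge\|x-z\|-\delta$, because $N^j(x)$ meets $Z$.

The counted points within distance $10\delta$ of $z$ all lie in $N^j(x)$ for any one such $x$. So there are at most $m_j$ of them.

Group the other counted points by the direction class of $x-z$. Let $x$ be the point of a group farthest from $z$. Every $x'$ in that group satisfies
$$\|x-x'\|\le\|x-z\|-\|x'-z\|+\tfrac\pi6\|x'-z\|<\|x-z\|-\delta\le r_{m_j}(x).$$
So each group also has at most $m_j$ points.

(3) Only levels with $E_j\le\Delta|Z\cap R|$ contribute. Sum the bound in (2) over these levels, using inequality (1). ∎

### 4.3 Each Size Concerns Few Levels

We need two tests that can be evaluated without knowing the target. The first detects cells that are too fine for level $j$, and the second detects cells that are too coarse.

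**Definition 1.** A $j$-regular point $x$ *escapes at $(j,M)$* if some maximal $M$-light cube that does not contain $x$ contains at least $E_j/\Delta$ points of $N^j(x)$.

**Definition 2.** A pair $\{x,y\}$ of $j$-regular points is *$j$-split* if there are cubes $Z_x$ and $Z_y$, each of diameter at most $\operatorname{dist}(Z_x,Z_y)/20$, such that both of the sets
$$A_x=(Z_x\cap N^j(x))\setminus N^j(y),\qquad A_y=(Z_y\cap N^j(y))\setminus N^j(x)$$
have at least $E_j/\Delta$ points. We fix such cubes for every $j$-split pair. We also fix a maximal family $\mathcal M(j,M)$ of disjoint $j$-split pairs, each contained in a cell of $\mathcal P_M$.

**Lemma 6.** *For each $M\ge1$, there are $O(1)$ levels $j$ such that more than $\eta n$ points escape at $(j,M)$.*

*Proof.* The maximal $M$-light cubes are disjoint. By Lemma 5(3) with $R=S$, the total number of escapes over all levels is $O(n)$. ∎

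The next lemma is the geometric core of the paper.

**Lemma 7.** *For each $M\ge1$, there are $O(1)$ levels $j$ with $m_j\ge M$ and $|\mathcal M(j,M)|>\eta n$.*

*Proof.* Only $O(1)$ of these levels have $E_j\le\Delta M$. Let $J$ be the set of the others. In this proof, cells are those of $\mathcal P_M$.

*Step 1: dividing the data into zones.* Fix $j\in J$ and put $\lambda=12(\gamma+1)/\eta$. Working upward from the leaves, mark a cube if it has more than $\lambda m_j$ points that lie in no cube marked so far. At most $n/(\lambda m_j)$ cubes are marked.

Divide the points into *zones* according to their smallest marked cube. The points in no marked cube form one more zone. Each zone has at most $\Delta\lambda m_j$ points, since each child of a marked cube contributes at most $\lambda m_j$. Marked cubes are $M$-heavy, so every cell lies in one zone.

A *leak* is a pair $(w,i)$ such that $i\le j$, the point $w$ is $i$-regular, and $N^i(w)$ is not contained in the zone of $w$. In that case some marked cube separates $w$ from a point of $N^i(w)$. By Lemma 5(1), this cube does not contain $w$. By Lemma 5(2) and inequality (1), the number of leaks is at most
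$$\frac n{\lambda m_j}(\gamma+1)\sum_{i\le j}m_i\le\frac{\eta n}2 .$$

*Step 2: choosing one hyperplane in each zone.* For at least $\eta n/2$ pairs $\{x,y\}\in\mathcal M(j,M)$, neither $(x,j)$ nor $(y,j)$ is a leak. For these pairs, $A_x$ and $A_y$ lie in the zone that contains the pair.

In each zone $R$, choose two points $p,p'$ independently and uniformly. Call a pair $\{x,y\}\in\mathcal M(j,M)$ in $R$ *caught* if $p\in A_x$ and $p'\in A_y$ for one of its two orderings. Each of the pairs above is caught with probability at least $(5\lambda\Delta^2)^{-2}$. Fix choices for which $\Omega(n)$ pairs are caught, and let $S_j$ be the set of points in caught pairs.

In a zone $R$ with a caught pair, let $H_R$ be the perpendicular bisector of $p$ and $p'$. For $x\in S_j\cap R$, let $v_j(x)=(p-p')/\|p-p'\|$, a unit normal of $H_R$. A caught pair satisfies
$$\|x-p\|\le\|x-p'\|,\qquad\|y-p'\|\le\|y-p\|,$$
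so $H_R$ meets the segment $xy$. We carry out Steps 1 and 2 for every $j\in J$.

*Step 3: few cuts are parallel.* Call $(x,i,j)$ an *alignment* if $i<j$ are in $J$, the point $x$ lies in $S_i\cap S_j$, and $v_i(x)$ and $v_j(x)$ are in the same direction class. We show that for each fixed $j$ there are $O(n)$ alignments $(x,i,j)$. Zones and leaks below refer to this $j$.

Fix a zone $R$, and consider an alignment with $x\in R$. Let $\{x,y\}$ be the pair of $x$ caught at level $i$. Its cubes $Z_x$ and $Z_y$ contain the two points $p_i,p_i'$ that define $v_i(x)$, one each. If $H_R$ met both cubes, we would have
$$|\langle p_i-p_i',v_j(x)\rangle|\le\operatorname{diam}Z_x+\operatorname{diam}Z_y\le\|p_i-p_i'\|/10 .$$
This is impossible, since the angle between $v_i(x)$ and $v_j(x)$ is at most $\pi/6$. So $Z_w$ misses $H_R$ for some $w\in\{x,y\}$. Let $Z^*$ be the maximal cube that contains $Z_w$ and misses $H_R$.

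We claim that $w\notin Z^*$. The cube $Z^*$ has at least $E_i/\Delta>M$ points, so it is a union of cells. If it contained $w$, it would contain the cell of $x$, and thus both points of the pair of $x$ caught at level $j$. Being convex, it would then meet $H_R$. This proves the claim.

The point $w$ lies in $R$, because it shares a cell with $x$. Unless $(w,i)$ is a leak, it follows that
$$|N^i(w)\cap Z^*\cap R|\ge E_i/\Delta .$$
The maximal cubes missing $H_R$ are disjoint. By Lemma 5(3), there are $O(|R|)$ such pairs $(w,i)$. Summing over the zones and adding the leaks gives $O(n)$ pairs $(w,i)$. Each arises from at most two points $x$, because the pairs of $\mathcal M(i,M)$ are disjoint. This proves the bound.

*Step 4: counting.* For a point $x$ and a direction class $\theta$, let $f(x,\theta)$ be the number of $j\in J$ with $x\in S_j$ and $v_j(x)\in\theta$. Step 2 gives $\sum f=\Omega(n|J|)$. Step 3 gives $\sum\binom f2=O(n|J|)$, and hence $\sum f^2=O(n|J|)$. By the Cauchy–Schwarz inequality,
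$$\Omega(n^2|J|^2)\le\Big(\sum f\Big)^2\le\gamma n\sum f^2=O(n^2|J|).$$
Therefore $|J|=O(1)$. ∎

Put $\Lambda=\lceil3\Delta/\eta\rceil$ and $s=\lceil1/\eta\rceil$. For each level $j$ we define two integers.

- $\ell_j$ is the largest $M\le m_j$ with $|\mathcal M(j,M)|\le\eta n$. The value $M=0$ always qualifies.
- $u_j$ is the least $u\ge m_j$ such that, for each $0\le\sigma<s$, at most $\eta n$ points escape at $(j,\Lambda^\sigma u)$. The value $u=n$ always qualifies.

Let $I_j=(\ell_j,\Lambda^su_j]$.

**Lemma 8.** *The levels can be divided into $O(1)$ classes so that the intervals $I_j$ within each class are disjoint.*

*Proof.* By greedy coloring of intervals, it suffices to show that each integer $M\ge1$ lies in $O(1)$ of them. Let $M\in I_j$. There are three cases.

- If $M\le m_j$, then $|\mathcal M(j,M)|>\eta n$, and Lemma 7 leaves $O(1)$ choices of $j$.
- If $m_j<M\le\Lambda^sm_j$, the geometric growth of $m_j$ leaves $O(1)$ choices.
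- Otherwise $u=\lceil M/\Lambda^s\rceil-1$ satisfies $m_j\le u<u_j$. So more than $\eta n$ points escape at $(j,\Lambda^\sigma u)$ for some $\sigma<s$, and Lemma 6 leaves $O(1)$ choices. ∎

### 4.4 The Algorithm

We first define the nodes that represent clusters much larger than their noise. Fix a size $U$ and a cube $Q$. Let $W_Q(x,t)$ be the family of $U$-heavy children of $Q$ that have more than half of their points in $N_t(x)$.

A nonempty family $W$ of $U$-heavy children of $Q$ is *$U$-solid* if there is a $t$ such that, in each cube of $W$, more than half of the points $x$ have $W_Q(x,t)=W$. We identify $W$ with the set of points in its cubes.

The $U$-solid sets are laminar. If two of them belong to the same $Q$ and share a child, then some point $x$ of that child witnesses both. They are then nested, because $W_Q(x,t)$ increases with $t$. If they belong to different cubes, then either those cubes are disjoint or one lies inside a child of the other.

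Now let $J$ be a subset of one class from Lemma 8, and let $0\le\sigma<s$. For $j\in J$ put $U_j=\Lambda^\sigma u_j$. Let $\ell_j^+$ be $\ell_{j'}$ for the next level $j'\in J$, or $\infty$ if there is none. The intervals are disjoint and $\ell_j\le m_j\le u_j$, so they occur in the order of their levels. Hence $\ell_j\le U_j\le\ell_j^+$.

The hierarchy $T(J,\sigma)$ has two layers for each $j\in J$.

- **The tuned layer.** For each node $Y$ of $T_j$, let $\widehat Y$ be the union of the cells of $\mathcal P_{\ell_j}$ that have more than half of their points in $Y$. Include $\widehat Y\cap P$ for every cell $P$ of $\mathcal P_{U_j}$.
- **The solid layer.** Include every $U_j$-solid set that lies in one cell of $\mathcal P_{\ell_j^+}$.

The map $Y\mapsto\widehat Y$ preserves inclusion and disjointness, so each layer is laminar. Each layer also sits between two consecutive partitions of the chain $\dots,\mathcal P_{\ell_j},\mathcal P_{U_j},\mathcal P_{\ell_j^+},\dots$. That is, each of its sets is a union of cells of the finer partition and lies in one cell of the coarser. So the layers together form a hierarchy.

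Finally, let $L=O(\log n)$ be the number of levels. Give each level $j$ a word $c_j$ of length $z=\lfloor2\eta^{-2}\ln L\rfloor+1$ over an alphabet of size $\lceil2/\eta\rceil$, so that any two words agree in at most $\eta z$ positions. By Hoeffding's inequality, a random word violates this condition against a fixed word with probability at most $\exp(-\eta^2z/2)<1/L$. So the words can be chosen greedily from the $L^{O(1)}$ candidates.

> **Algorithm 1: Stacked Linkage**
>
> **Input:** a set $S\subset\mathbb R^d$ and an accuracy $\epsilon$.
>
> **Step 1.** Output $T_0$, and every $T_j$ with $E_j>\eta n$.
>
> **Step 2.** For each grid in $\Omega$, compute the intervals $I_j$ and the classes of Lemma 8.
>
> **Step 3.** For each position $\pi\le z$, grid, class, symbol $a$ and $0\le\sigma<s$, output $T(J,\sigma)$, where $J$ consists of the levels $j$ in the class with $c_j(\pi)=a$.

Step 1 outputs $O(1)$ hierarchies, and Step 3 outputs $O(1)$ for each position $\pi$. The total is $O(\log\log n)$. The size of each grid is polynomial in the input length, so every object above can be computed by direct enumeration in polynomial time.

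### 4.5 Correctness under the Good Neighborhood Property

Fix an admissible clustering of level $i\ge1$, and write $E=E_i$. For each cluster $C$, choose $c\in G$ that minimizes $r_{|C|}(c)$, and call this minimum $\rho_C$. The cluster is *framed* if the grid has a frame for $(c,|C|)$. In that case we fix one such frame, and the *atoms* of $C$ are its children that meet $G$.

**Fact 4.** *Let $C$ be framed. At most $E$ points of $G$ lie outside its atoms. Each atom $Z$ satisfies $\operatorname{diam}Z\le\rho_C/100$, $|Z|\le|C|$ and $|Z\setminus G|\le E$. If $|C|\le M$, then all the atoms lie in one cell of $\mathcal P_M$.*

*Proof.* The frame contains $N_{|C|}(c)$. For $x\in Z\cap G$ we have $r_{|C|}(x)\ge\rho_C>\operatorname{diam}Z$, so all points of $Z$ lie in $N_{|C|}(x)$. The claims now follow from Facts 1 and 3. ∎

**Lemma 9.** *Let $C$ be framed, $U\ge m_i$ and $|C|>\Lambda U$. Then the $U$-heavy atoms of $C$ form a $U$-solid set $W$, and $|W\triangle G|\le\eta|C|$.*

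*Proof.* By Fact 4, $|G\setminus W|\le E+\Delta U$ and $|W\setminus G|\le\Delta E$. The sum is at most $3\Delta U\le\eta|C|$. In particular, $W$ is nonempty.

Let $Q$ be the frame, let $x\in G$, and put $t=|C|$. A heavy child of $Q$ has more than $5E$ points. If it is an atom, at most $2E$ of its points are outside $N_t(x)$. If it is not an atom, at most $E$ of its points are inside $N_t(x)$. So $W_Q(x,t)=W$ for every $x\in G$, and these points form a majority of each cube of $W$. ∎

Let $F$ consist of the bad points, the points that are not $i$-regular, the points of unframed clusters, and the points covered by $\mathcal M(i,\ell_i)$.

**Lemma 10.** *Suppose that $i\in J$. The tuned layer of level $i$ contains sets $V_C$, one for each framed cluster with $|C|\le U_i$, such that $\sum_C|V_C\triangle G|\le5|F|+\eta n$.*

*Proof.* We first show that if $x\in G$ and $y\in G'$ are $i$-regular points of distinct framed clusters, then $\{x,y\}$ is $i$-split. Assume that $\rho_C\ge\rho_{C'}$.

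Of the $5E$ points of $N^i(x)$, at least $4E$ are in $G$. At least $3E$ of those are in atoms of $C$, and at least $2E$ of those are outside $N^i(y)$. Choose an atom $Z_x$ containing at least $E/\Delta$ of these last points, and let $p$ be one of them in $Z_x$.

In the same way, at least $2E$ points of $G'$ lie in $N^i(y)\setminus N^i(x)$ and in atoms of $C'$. At least $E$ of them are outside $N_{|C|}(p)$, and hence at distance at least $\rho_C$ from $p$. Choose an atom $Z_y$ of $C'$ containing at least $E/\Delta$ of those. Both atoms have diameter at most $\rho_C/100$, and the distance between them is at least $0.98\rho_C$. So the pair is $i$-split.

Since $\mathcal M(i,\ell_i)$ is maximal, in each cell of $\mathcal P_{\ell_i}$ the points outside $F$ all belong to one cluster. Call a cell *spoiled* if at least half of its points are in $F$. At most $2|F|$ points lie in $F$ or in a spoiled cell.

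Let $Y_C$ be the disjoint nodes of $T_i$ given by Lemma 1. A point of $G$ that is outside $F$ and outside the spoiled cells lies in $\widehat Y_C$, and in no other $\widehat Y_{C'}$. Each of the remaining points is counted at most twice in the following sum, so
$$\sum_C|\widehat Y_C\triangle G|\le4|F| .$$

For a framed cluster with $|C|\le U_i$, let $P_C$ be the cell of $\mathcal P_{U_i}$ that contains its atoms. Put $V_C=\widehat Y_C\cap P_C$.

Suppose that $x\in G\setminus P_C$ is $i$-regular. As above, some atom of $C$ contains at least $E/\Delta$ points of $N^i(x)$. The maximal $U_i$-light cube containing this atom lies in $P_C$, so it does not contain $x$. Thus $x$ escapes at $(i,U_i)$. By the choice of $u_i$,
$$\sum_C|G\setminus P_C|\le|F|+\eta n .$$
Adding the two displayed bounds proves the lemma. ∎

*Proof of Theorem 2.* If the target has level $0$, or if $E_i>\eta n$, then Step 1 outputs a hierarchy with error at most $\nu$. We may therefore assume that $i\ge1$ and $|B|\le E_i\le\eta n$.

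Choose the grid, $\sigma$ and $\pi$ independently and uniformly. Let $J$ consist of the levels $j$ in the class of $i$ with $c_j(\pi)=c_i(\pi)$. The hierarchy $T(J,\sigma)$ is one of those output in Step 3. Call a cluster $C$ *lost* if one of the following holds:

- $C$ is not framed;
- $U_i<|C|\le\Lambda U_i$;
- $|C|\in I_j$ for some $j\in J$ other than $i$.

Each event has probability at most $\eta$. For the first, this is Lemma 4. For the second, at most one value of $\sigma$ qualifies once the grid is fixed. For the third, $|C|$ lies in at most one interval $I_j$ of the class, and the words $c_i$ and $c_j$ agree in at most an $\eta$ fraction of the positions.

So the lost clusters have expected total size at most $3\eta n$. Lemma 4 and the choice of $\ell_i$ also give $\mathbb E|F|\le5\eta n$.

We now assign a node $V_C$ to each cluster that is not lost. If $|C|\le U_i$, we use Lemma 10. Otherwise, let $j$ be the largest level in $J$ with $\ell_j<|C|$. Since $\ell_i\le m_i<|C|$, this level exists and $j\ge i$. Because $C$ is not lost,
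$$\Lambda U_j<|C|\le\ell_j^+ .$$
By Lemma 9 and Fact 4, the solid layer of $j$ contains a set $V_C$ with $|V_C\triangle G|\le\eta|C|$. Summing over all clusters that are not lost, we get
$$\sum_C|V_C\triangle G|\le5|F|+2\eta n. \tag{2}$$

These nodes may fail to be disjoint. Keep the maximal ones, assign each to one of the clusters that chose it, and assign the empty set to all other clusters. If $C$ loses its node in this way, then $V_C\subseteq V_{C'}$ for some other cluster $C'$. Every point of $G$ then lies in $G\setminus V_C$ or in $V_{C'}\setminus G'$. So (2) bounds the number of misplaced good points in clusters that are not lost.

Adding the bad points and the lost clusters, the expected error is at most
$$\eta+3\eta+25\eta+2\eta=0.31\,\epsilon .$$
Hence some hierarchy in the list has error at most $\epsilon$.

For the randomized statement, run Step 3 for a single uniformly random position $\pi$. The list then has size $O(1)$, and its best error has expectation at most $0.31\epsilon$. Markov's inequality completes the proof. ∎

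## 5 A More General Setting: Doubling Metrics

A metric has *doubling constant* at most $D$ if every ball can be covered by $D$ balls of half the radius. Many results for fixed Euclidean dimension extend to such metrics. Theorem 2 does not.

**Theorem 3.** *Fix $K\ge6$ and $0\le\epsilon<1$. There is a constant $D$ such that, for every $n=D^L$ with $L\ge2$, some $n$-point metric of doubling constant at most $D$ has $L-1$ clusterings with the following properties.*

1. *Each is $K$-admissible with $\nu=0$, and has clusters of equal size.*
2. *Every hierarchy has error at most $\epsilon$ on fewer than $r=\lceil2/(1-\epsilon)\rceil$ of them.*

*Consequently, $\Omega(\log n)$ hierarchies are needed. This holds even for a random list that must serve each target only with probability $2/3$.*

*Proof.* Let $s=r^2$, choose an integer $k>K$, and put $D=ks$ and $S=\{0,\dots,D-1\}^L$. A *$j$-block* is a set obtained by fixing coordinates $j+1,\dots,L$. Define labels
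$$\lambda_j(x)=(x_1+\dots+x_{j-1})\bmod s .$$
If the last coordinate in which $x$ and $y$ differ is $j$, let their distance be $4^j$ when $\lambda_j(x)=\lambda_j(y)$, and $4^j+1$ otherwise.

Each side of a triangle exceeds the larger of the other two by at most $1$, and all nonzero distances are at least $4$. So this is a metric. A ball of radius $\rho\ge4$ lies in a $j$-block, where $j\le L$ is largest with $4^j\le\rho$. That block is a union of $D$ smaller blocks, each of diameter at most $4^{j-1}+1\le\rho/2$. So the doubling constant is at most $D$.

For $2\le j\le L$, let $\mathcal C_j$ divide each $j$-block according to $\lambda_j$. Its clusters have size $kD^{j-1}$. A point ranks its own $(j-1)$-block first, and the rest of its cluster next. So $\mathcal C_j$ has Property 1 with $\alpha n=D^{j-1}$ and $\nu=0$. This proves (1).

Let $2\le i<j$. On a cluster $C\in\mathcal C_i$, the coordinate $x_i$ is uniformly distributed, and $\lambda_j$ equals $x_i$ plus a constant modulo $s$. So $C$ meets each cluster of $\mathcal C_j$ in at most $|C|/s$ points.

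Fix a hierarchy, and an assignment of disjoint nodes for each clustering. If a point of $C\cap C'$ is placed correctly for both $\mathcal C_i$ and $\mathcal C_j$, then $V_C$ and $V_{C'}$ are nonempty and nested. A nonempty node of either assignment lies in at most one node of the other. So there are at most $|\mathcal C_i|+|\mathcal C_j|\le2|\mathcal C_i|$ such pairs $(C,C')$. Hence at most $2n/s$ points are placed correctly for both clusterings.

If $r$ of the clusterings had error at most $\epsilon$, inclusion–exclusion would give
$$1\ge r(1-\epsilon)-\binom r2\frac2s>2-1,$$
a contradiction. This proves (2).

Finally, a list of $q$ hierarchies serves fewer than $qr$ of these clusterings. Taking expectations, a random list as in the theorem has $qr\ge\frac23(L-1)$. ∎

## 6 Discussion

The noise parameter of robust linkage carries information that the data do not determine. One data set can have admissible clusterings at many noise levels that no single tree contains. Preserving the guarantee up to a small constant error takes $\Theta(\log\log n)$ trees in fixed Euclidean dimension, and $\Theta(\log n)$ in general. These are worst-case statements, and they do not rule out tuning heuristics that work well on particular data.

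Several questions remain open. The constant in Theorem 2 is at least exponential in $d$ and $1/\epsilon$, while Theorem 1 forces only a nearly quadratic dependence on $1/\epsilon$. Algorithm 1 uses coordinates, and we do not know how to match it efficiently from the neighbor rankings alone. Finally, our lower bounds also apply to the weak good neighborhood property of Balcan, Liang and Gupta, which is more general, but our upper bound does not address that property.

## References

M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes and S.-H. Teng. Finding endogenously formed communities. *SODA*, 2013.

M.-F. Balcan, Y. Liang and P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research* 15, 2014. arXiv:1401.0247.

Y. Bartal, O. N. Fandina and O. Neiman. Covering metric spaces by few trees. *Journal of Computer and System Sciences*, 2022.

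D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics* 27, 2001.

T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry* 20, 1998.

T. M. Chan, S. Har-Peled and M. Jones. On locality-sensitive orderings and their applications. *SIAM Journal on Computing* 49, 2020.

Y. Chen, Z. Tan and H. Xu. Euclidean tree covers: sparse cover and Assouad–Nagata dimension. arXiv:2612.50895, 2026.

M. Dreveton, M. Grossglauser, D. Kuroda and P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.

A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problems of Information Transmission* 18, 1982.

Z. Füredi. On $r$-cover-free families. *Journal of Combinatorial Theory, Series A* 73, 1996.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

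S. Kushagra, S. Samadi and S. Ben-David. Finding meaningful cluster structure amidst background noise. *ALT*, 2016.

M. Ruszinkó. On the upper bound of the size of the $r$-cover-free families. *Journal of Combinatorial Theory, Series A* 66, 1994.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics* 5, 1977.
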